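\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,tikz}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\lin}{\mathsf{in}}
\newcommand{\lout}{\mathsf{out}}

\title{\textbf{Recognizing Submodular Spanning Tree Games\\under Degree Bounds}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a \emph{cooperative cost game}, a set of players must divide the cost of a joint project. The best behaved games are the \emph{submodular} ones, so it is natural to ask when they can be recognized efficiently. Koh and Sanit\`a showed how to do this for the spanning tree game, in which a player may pass the service on to any number of others. Once the degrees of the players are limited, even the cost of a single coalition is NP-hard to compute.

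We give a polynomial time characterization of submodular \emph{degree-bounded spanning tree games}. It applies to undirected networks with arbitrary edge weights, where each player has its own degree bound of at least two and the source is unrestricted. We also show that the problem is much harder in directed networks. There, deciding submodularity is $\Pi_2^p$-complete for every fixed degree bound of at least two. The same holds for asymmetric traveling salesman games, even under the triangle inequality.
\end{abstract}

\section{Introduction}
A \emph{cooperative cost game} consists of a set of players $N$ and a function $\nu:2^N\to\mathbb R$ with $\nu(\emptyset)=0$, where $\nu(S)$ is what the coalition $S$ would pay on its own. The task is to divide $\nu(N)$ among the players. The divisions which charge no coalition $S$ more than $\nu(S)$ form the \emph{core}. The game is \emph{submodular} if
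\[\nu(A)+\nu(B)\ge \nu(A\cup B)+\nu(A\cap B)\qquad\text{for all }A,B\subseteq N.\]
A submodular game has a nonempty core, which contains the Shapley value \cite{Shapley}. If $\nu$ can also be evaluated efficiently, then one can test core membership \cite{GLS} and compute the nucleolus \cite{Kuipers} in polynomial time.

Most games arising in combinatorial optimization are not submodular in general, and one would like to recognize the instances that are. This has been done for coloring and vertex cover games \cite{Okamoto03}, and recently for flow games \cite{XZF}. A central example is the \emph{spanning tree game} \cite{Bird,CK}, where a coalition pays for a cheapest tree connecting its members to a source $r$. Kobayashi and Okamoto \cite{KO} characterized its submodular instances with two edge weights, and suspected that the general problem is coNP-complete. Koh and Sanit\`a \cite{KS} proved instead that it can be solved in polynomial time.

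This paper studies the \emph{degree-bounded spanning tree game}, in which each player $v$ can be incident to at most $b(v)$ edges of the tree. With infinite bounds, this is the spanning tree game. With all bounds equal to two, the players are served along routes, and the model captures the symmetric \emph{traveling salesman game}. Coalition costs are therefore NP-hard to compute. A violating pair $A,B$ is no longer a certificate that one can evidently check, and the definition only places the recognition problem in $\Pi_2^p$.

Earlier work concerns the routing case. Herer and Penn \cite{HP} and Granot, Granot and Zhu \cite{GGZ} studied the graphs and digraphs whose traveling salesman game is submodular for \emph{every} choice of lengths. Okamoto \cite{Okamoto04} showed that Kalmanson distance matrices give submodular games. These results do not provide a test for a given weighted instance.

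\medskip
\noindent{\bf Our results and techniques.}
We give a polynomial time characterization of submodular degree-bounded spanning tree games. The edge weights are arbitrary, the bounds $b(v)\ge2$ are part of the input, and the source has no bound.

The starting point is that the game is submodular exactly when the spanning tree game is submodular and the bounds raise the cost of no coalition. The first condition is decided by \cite{KS}. The difficulty lies in the second, which involves exponentially many degree-constrained problems. In Section~\ref{sec:supports}, we restate it in terms of tree supports of a totally balanced hypergraph. For one vertex set, a support of bounded degree can be found by network flows, as shown by Buchin et al.\ \cite{Buchin}. In Section~\ref{sec:witness}, we use their idea to attach a \emph{witness} to any coalition that fails.

The main step, in Section~\ref{sec:fans}, determines the structure of a smallest witness over all coalitions. It is assembled from triangles and fans in a tree-like way, and we call it an \emph{overloaded fan tree}. When all bounds are two, only a few shapes remain, and they are familiar from Tucker's obstructions to the consecutive ones property \cite{Tucker}. In general, fan trees can be arbitrarily large and can branch freely. However, they are defined by local conditions. In Section~\ref{sec:main}, we search for one by solving polynomially many packing problems in a weakly chordal graph.

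Finally, Section~\ref{sec:directed} settles the directed version. For every fixed degree bound of at least two, recognition is $\Pi_2^p$-complete. So is the recognition of submodular asymmetric traveling salesman games. Unless the polynomial hierarchy collapses, neither answer to these questions has short certificates.

\section{Preliminaries and notation}
Let $G$ be the complete graph on $V=N\cup\{r\}$ with rational edge weights $w$, and let $n=|N|$. We write $S+v$ and $S-v$ for adding and removing an element, and $f(X)$ for the sum of a vertex or edge function $f$ over $X$. Every player has a bound $b(v)\in\{2,3,\dots\}\cup\{\infty\}$, and $b(r)=\infty$. A tree $T$ is \emph{bounded} if $\deg_T(v)\le b(v)$ for all its vertices. For $S\subseteq N$, let $\nu(S)$ be the minimum weight of a spanning tree of $G[S+r]$, and $\nu_b(S)$ the minimum weight of a bounded one.

The \emph{height} of a player is $h(v):=w(rv)$. The \emph{savings} of $S$ in the two games are $\sigma(S):=h(S)-\nu(S)$ and $\sigma_b(S):=h(S)-\nu_b(S)$. A game is submodular if and only if its savings are supermodular. Since $b\ge2$, a pair of players saves the same amount in both games, namely
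\[s(uv):=\max\{0,\ h(u)-w(uv),\ h(v)-w(uv)\}.\]
Let $M(S)$ be the largest $s$-weight of a forest on $S$. If $T$ is a spanning tree of $G[S+r]$, rooted at $r$ with parent function $\pi$, then
\begin{equation}\label{eq:save}
h(S)-w(T)=\sum_{v\in S:\,\pi(v)\ne r}\big(h(v)-w(\pi(v)v)\big)\le s(T-r)\le M(S).
\end{equation}
Thus $\sigma_b\le\sigma\le M$. Supermodularity gives the reverse inequality, by the argument behind Hunter's bound on the probability of a union \cite{Hunter}.

\begin{lemma}\label{lem:forest}
Let $\tau$ be a supermodular function which vanishes on sets of size at most one. Then $\tau(S)\ge\sum_{uv\in F}\tau(\{u,v\})$ for every forest $F$ on $S$.
\end{lemma}
\begin{proof}
Let $v$ have degree at most one in $F$. Supermodularity gives $\tau(S)\ge\tau(S-v)$. If $v$ has a neighbor $u$, it also gives $\tau(S)\ge\tau(S-v)+\tau(\{u,v\})$. Now use induction on $|S|$.
\end{proof}

\begin{corollary}\label{cor:equal}
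If $\nu$ is submodular, then $\sigma=M$. The game $\nu_b$ is submodular if and only if $\nu$ is submodular and $\nu_b=\nu$.
\end{corollary}

We use two known algorithmic results. A graph is \emph{weakly chordal} if neither it nor its complement has an induced cycle of length at least five. Two subgraphs are \emph{independent} if they are vertex-disjoint and no edge joins them.

\begin{theorem}[\cite{KS}]\label{thm:KS}
Submodularity of $\nu$ can be decided in polynomial time.
\end{theorem}

\begin{theorem}[\cite{CH,SS}]\label{thm:pack}
Given a weakly chordal graph and a weighted list of connected subgraphs on at most four vertices each, a pairwise independent subfamily of maximum weight can be found in polynomial time.
\end{theorem}

Indeed, the graph which joins two members of the list when they are not independent is again weakly chordal \cite{CH}, and a maximum weight stable set in such a graph can be computed efficiently \cite{SS}.

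\section{Spans and supports}\label{sec:supports}
In view of Corollary~\ref{cor:equal}, we assume the following throughout Sections~\ref{sec:supports}--\ref{sec:fans}:
\begin{center}
$(\star)$\quad\textit{The spanning tree game $\nu$ is submodular.}
\end{center}
In particular, $M=\sigma$ is supermodular. Our first goal is to describe the optimal trees of all coalitions by one family of sets. For distinct players $u,v$ with $s(uv)>0$, let
\[K(uv):=\{u,v\}\cup\{x\in N\setminus\{u,v\}: s(ux)\ge s(uv)\text{ and }s(vx)\ge s(uv)\}.\]

\begin{lemma}\label{lem:shortcut}
Let $F$ be a forest on $S\subseteq N$ with $s(F)=M(S)$. If $u,v\in S$ and $s(uv)>0$, then $F$ contains a $u$-$v$ path, and this path lies in $K(uv)$.
\end{lemma}
\begin{proof}
The path exists, as otherwise we could add $uv$ to $F$. Call a path $P$ \emph{optimal} if $s(P)=M(V(P))$. Every path in $F$ is optimal, since it could otherwise be replaced by a heavier forest on the same vertices.

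Let $y$ be an inner vertex of an optimal path $P$, with neighbors $y',y''$. Let $P'$ be the path which skips $y$. By supermodularity,
\[M(V(P)-y)\le M(V(P))+M(\{y',y''\})-M(\{y',y,y''\})\le s(P').\]
So $P'$ is optimal too. By repeated skipping, the path $u,x,v$ is optimal for every inner vertex $x$ of the $u$-$v$ path in $F$. This means that $x\in K(uv)$.
\end{proof}

The proof of the next lemma is a variant of the diamond argument in \cite{KS}.

\begin{lemma}\label{lem:closed}
If $x,y\in K(uv)$ are distinct, then $s(xy)\ge s(uv)$ and $K(xy)\subseteq K(uv)$.
\end{lemma}
\begin{proof}
We first show that any four distinct players $p,q,a,a'$ satisfy
\begin{equation}\label{eq:diamond}
s(aa')\le\min\{s(qa),s(qa')\}\ \Longrightarrow\ s(pq)\ge\min\{s(pa),s(pa'),s(qa),s(qa')\}.
\end{equation}
Let $\mu$ be the minimum and $\Sigma$ the sum of the four weights on the right, and suppose $s(pq)<\mu$. Then $pq$ is a lightest edge of the triangle $paq$, and $aa'$ is a lightest edge of the triangle $aqa'$. Discarding both leaves a 4-cycle, so $M(\{p,q,a,a'\})=\Sigma-\mu$. Hence
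\[M(\{p,q,a,a'\})+M(\{p,q\})<\Sigma\le M(\{p,q,a\})+M(\{p,q,a'\}),\]
a contradiction.

The inequality $s(xy)\ge s(uv)$ holds by definition if $\{x,y\}$ meets $\{u,v\}$. Otherwise, apply \eqref{eq:diamond} to $x,y,u,v$. Next, let $z\in K(xy)\setminus\{x,y,u,v\}$, so that $s(zx),s(zy)\ge s(xy)\ge s(uv)$. Then $s(uz)\ge s(uv)$. This is immediate if $u\in\{x,y\}$, and otherwise follows from \eqref{eq:diamond} applied to $u,z,x,y$. Likewise $s(vz)\ge s(uv)$, so $z\in K(uv)$.
\end{proof}

Let $\mathcal H$ consist of the sets $K(uv)$ and the sets $L_t:=\{r\}\cup\{v\in N:h(v)\le t\}$ for $t\in\mathbb R$. This family has $O(n^2)$ members, one of which is $V$.

\begin{definition}
The \emph{span} $[uv]$ of distinct vertices $u,v\in V$ is the intersection of all members of $\mathcal H$ which contain both. A \emph{support} of $S\subseteq V$ is a tree on $S$ whose $u$-$v$ path lies in $[uv]$ for all distinct $u,v\in S$. Equivalently, every member of $\mathcal H$ which meets $S$ induces a subtree.
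\end{definition}

We will often use, without comment, that $x,y\in[uv]$ implies $[xy]\subseteq[uv]$.

\begin{lemma}\label{lem:support}
Every nonempty subset of $V$ has a support. Moreover, if $r\in S\subseteq V$, then:
\begin{enumerate}
\item[(a)] Every minimum spanning tree of $G[S]$ is a support of $S$.
\item[(b)] Every support of $S$ can be efficiently turned into a minimum spanning tree of $G[S]$ without increasing the degree of any player.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For a minimum spanning tree $T$, equality holds throughout \eqref{eq:save}. So whenever $\pi(v)\neq r$, we have $h(v)-w(\pi(v)v)=s(\pi(v)v)$, which implies $h(\pi(v))\le h(v)$. (This monotonicity also appears in \cite{KO}.) Hence every $L_t$ induces a subtree. In addition, $T-r$ is a forest of maximum $s$-weight. By Lemmas~\ref{lem:shortcut} and~\ref{lem:closed}, any two vertices $x,y\in K(uv)\cap S$ are joined in $T$ by a path inside $K(xy)\subseteq K(uv)$.

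(b) Root the support $T$ at $r$. Because of the sets $L_t$, heights do not decrease away from $r$. If $s(uv)>0$, then the $u$-$v$ path lies in $K(uv)$. So it avoids $r$, and by Lemma~\ref{lem:closed} its edges have $s$-weight at least $s(uv)$. Therefore $T-r$ is a forest of maximum $s$-weight. Replace each edge $\pi(v)v$ of $T-r$ with $s(\pi(v)v)=0$ by $rv$. The resulting tree attains equality in \eqref{eq:save}, as required.

It remains to find a support of a nonempty set $S\subseteq N$. Take a support of $S+r$ and contract $r$ into a child of least height. No set $K(uv)$ contains $r$, and every $L_t$ which meets $S$ contains this child. So the result is a support of $S$.
\end{proof}

Consequently, \emph{$\nu_b=\nu$ if and only if every set containing $r$ has a bounded support}. Hypergraphs in which every vertex set has a support are known as totally balanced \cite{Lehel}. We need two of their properties. The \emph{incidence graph} is the bipartite graph which joins every vertex of $V$ to the spans containing it.

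\begin{lemma}\label{lem:rigid}
\begin{enumerate}
\item[(a)] The incidence graph is weakly chordal.
\item[(b)] Let $v_0,\dots,v_k\in V$, where $k\ge1$ and consecutive terms are distinct. Suppose that $v_{i+1}\notin[v_{i-1}v_i]$ and $v_{i-1}\notin[v_iv_{i+1}]$ for $0<i<k$. Then all terms are distinct and lie in $[v_0v_k]$.
\end{enumerate}
\end{lemma}
\begin{proof}
If a span meets $S$ in exactly two vertices, then they are adjacent in every support of $S$. So an induced cycle of length at least six in the incidence graph would force a cycle in a support. Since the incidence graph is bipartite, this proves (a).

For (b), use induction on $k$. Let $1\le i<j\le k$. By induction, $v_{i+1}\in[v_iv_j]$, and hence $v_j\notin[v_{i-1}v_i]$. By symmetry, the same holds for $j<i-1$. Thus the terms are distinct, and every support of $\{v_0,\dots,v_k\}$ contains all edges $v_{i-1}v_i$. So the path $v_0,\dots,v_k$ is a support, and it lies in $[v_0v_k]$.
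\end{proof}

\section{Witnesses}\label{sec:witness}
We now identify the reason why a set can fail to have a bounded support. Let $c(v):=b(v)-2\ge0$.

\begin{definition}
Let $W\subseteq N$ be nonempty and $U\subseteq V\setminus W$. A pair of vertices of $W$ is \emph{free} if its span is disjoint from $U+r$. A vertex $v\in W$ is an \emph{anchor} of $u\in U$ if $[uv]\cap(U+r)=\{u\}$. We call $(W,U)$ a \emph{witness} if the free pairs form a connected graph on $W$, every $u\in U$ has an anchor, and $|U|\ge c(W)+3$.
\end{definition}

\begin{lemma}\label{lem:witness}
Every set containing $r$ has a bounded support if and only if there is no witness. A bounded support of a given set can be found in polynomial time if one exists.
\end{lemma}
\begin{proof}
Let $(W,U)$ be a witness and $T$ a support of $(W\cup U)+r$. The path joining a free pair stays in $W$, so $T[W]$ is connected. The path from $u\in U$ to its anchor stays in $W+u$, so $u$ has a neighbor in $W$. Therefore
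\[\deg_T(W)\ge2(|W|-1)+|U|\ge b(W)+1,\]
and $T$ is not bounded.

For the converse, fix a set $S$. We first describe the degree sequences of its supports, following the approach of \cite{Buchin}. For a pair $e\subseteq S$, write $\langle e\rangle:=[e]\cap S$, and let $\mathcal I$ be the family of these sets. The \emph{parts} of $I\in\mathcal I$ are the components of the graph on $I$ formed by the pairs $e$ with $\langle e\rangle\subsetneq I$. For an edge set $T$ on $S$, let $T_I:=\{e\in T:\langle e\rangle=I\}$.

We claim that $T$ is a support if and only if every $T_I$ becomes a spanning tree when the parts of $I$ are contracted. If $T$ is a support, then $T[I]$ is a tree. Its edges outside $T_I$ lie within parts, and they connect each part, because every pair $e$ is joined by a path inside $\langle e\rangle$. This gives the condition. Conversely, the condition implies by induction on $|I|$ that every $T[I]$ is connected. It also implies that $T$ has as many edges as a support of $S$. So $T$ is a tree, and hence a support.

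For each $I$ with $k\ge2$ parts, create one \emph{token} per part, to be placed on a vertex of that part. Create $k-2$ more tokens, to be placed anywhere in $I$. The degree sequences of trees on $k$ nodes are exactly the positive integer sequences with sum $2k-2$. Moreover, any pair $e$ joining two parts of $I$ has $\langle e\rangle=I$. Hence the degree sequences of supports are exactly the token counts of placements. A bounded support can thus be found by bipartite matching.

Suppose now that $r\in S$ and that $S$ has no bounded support. By Hall's theorem, there is a set $W_0$ in which more than $b(W_0)$ tokens must be placed. So $r\notin W_0$, and $\deg_T(W_0)>b(W_0)$ for every support $T$. Choose $T$ to minimize $\deg_T(W_0)-\deg_T(r)$. Let $W$ be a component of $T[W_0]$ with $\deg_T(W)>b(W)$, and let $U$ be the set of its neighbors outside $W$. Then $U\cap W_0=\emptyset$ and $|U|\ge c(W)+3$.

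Let $e$ be an edge of $T$ with an end in $W$. To show that $(W,U)$ is a witness, it suffices to prove $[e]\cap(U+r)\subseteq e$. Suppose that $u$ violates this, and write $e=xv$ with $v$ on the same side of $T-e$ as $u$. Every member of $\mathcal H$ containing $x$ and $v$ also contains $u$. So $T-xv+xu$ is a support. If $u=r$, it has larger degree at $r$ and no larger degree on $W_0$. Otherwise $v\in W$, and it has smaller degree on $W_0$ and the same degree at $r$. Both cases contradict the choice of $T$.
\end{proof}

\section{Overloaded fan trees}\label{sec:fans}
A witness is a global object, since each vertex of $U$ must avoid spans which may be far away from it. In this section, we replace witnesses by structures which can be checked one vertex at a time.

A \emph{fan} consists of a tree, called its \emph{rim}, and one more node, called its \emph{hub}, which is adjacent to the whole rim. The rim may be a single node. A \emph{fan tree} is a finite connected graph in which every block is either a fan with a designated hub or a triangle without a hub, and no hub is a cut node. See Figure~\ref{fig:fan}. The next definition describes how a block should look from one of its non-hub nodes.

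\begin{definition}
A \emph{port} at $v\in N$ is a set $P\subseteq V-v$ of one of two kinds.
\begin{itemize}
\item A \emph{triangle port} is a pair $P=\{x,y\}$ such that $[vx]=[vy]=[xy]$ and this set does not contain $r$. Its \emph{span} is $[vx]$.
\item A \emph{fan port} has a designated \emph{hub} $z\in P$, and its \emph{span} is $[vz]$. We require $P\subseteq[vz]$, and $[vy]\cap P=\{y\}$ for all $y\in P-z$. If $z\ne r$, we also require $r\notin[vz]$ and $|P|\le3$.
\end{itemize}
Two ports at $v$ are \emph{compatible} if each is disjoint from the span of the other. An \emph{overload} at $v$ is a family of pairwise compatible ports at $v$ with more than $b(v)$ elements in total.
\end{definition}

\begin{definition}
An \emph{overloaded fan tree} is a fan tree whose nodes are labeled by vertices of $V$, such that the following holds at every non-hub node. Its label $v$ is a player. Its neighbors in each incident block have distinct labels, which form a port at $v$ of the same kind and with the same hub as the block. These ports form an overload at $v$.
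\end{definition}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[n/.style={circle,draw,inner sep=1.5pt,font=\footnotesize},
hub/.style={circle,draw,fill=gray!70,inner sep=2.5pt}]
\node[n] (x) at (0,0.7) {2}; \node[n] (y) at (0,-0.7) {2};
\node[n] (v) at (1.2,0) {3}; \node[n] (p) at (2.6,0) {3}; \node[n] (q) at (4,0) {2};
\node[hub] (x1) at (-1.2,0.7) {}; \node[hub] (y1) at (-1.2,-0.7) {};
\node[hub] (z) at (2.6,1) {}; \node[hub] (p1) at (2.6,-0.9) {}; \node[hub] (q1) at (5.2,0) {};
\draw (x1)--(x)--(y)--(y1) (x)--(v)--(y) (v)--(p)--(q)--(q1) (v)--(z)--(q) (z)--(p)--(p1);
\end{tikzpicture}
\caption{A fan tree with its hubs shaded. Every other node shows a bound which its degree exceeds.}
\label{fig:fan}
\end{figure}

The definition does not require distant nodes to have different labels. This will be important for the algorithm.

\begin{lemma}\label{lem:sound}
If there is an overloaded fan tree, then there is a witness.
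\end{lemma}
\begin{proof}
Let $F$ be an overloaded fan tree. In statements about spans, a node stands for its label. All ports of a block $B$ have the same span, which we denote by $[B]$. This is clear for triangles. In a fan with hub $z$, adjacent rim nodes $v,y$ satisfy $y\in[vz]$ and $v\in[yz]$, so $[vz]=[yz]$.

We claim that no node $a$ outside $B$ has its label in $[B]$. The non-hub nodes induce a connected subgraph of $F$. So we can choose a shortest path $v_0,\dots,v_k=a$ from $B$ to $a$ among those with no inner hub. Consider two consecutive edges of this path. If they lie in the same block, then both are rim edges, since the path could otherwise be shortened. The hypothesis of Lemma~\ref{lem:rigid}(b) then holds at their common node by the definition of a fan port. If they lie in different blocks, it holds by compatibility. Hence $v_1\in[v_0a]$. Now $a\in[B]$ would give $v_1\in[B]$, contradicting compatibility at the non-hub node $v_0$.

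Let $U$ be the set of hub labels and $W$ the set of labels of the other nodes. By the claim and the definition of a port, different hubs have different labels, and $U\cap W=\emptyset$. For the same reasons, every edge between non-hub nodes gives a free pair, and every hub has its rim nodes as anchors.

It remains to count. Let $m$ be the number of non-hub nodes. A block with $m_B$ such nodes contributes $3(m_B-1)$ to their total degree, plus one if it has a hub. Since $\sum_B(m_B-1)=m-1$, this total is $3m-3+|U|$. Each non-hub node with label $v$ has degree at least $c(v)+3$. As $c\ge0$, it follows that $|U|\ge c(W)+3$.
\end{proof}

\begin{lemma}\label{lem:complete}
If there is a witness, then there is an overloaded fan tree.
\end{lemma}
\begin{proof}
Choose a witness $(W,U)$ with $|W|$ minimum. After discarding elements of $U$, we may assume that $|U|=c(W)+3$. Take a support of $W\cup U$. As in the proof of Lemma~\ref{lem:witness}, it induces a tree $T$ on $W$, and each $u\in U$ has a neighbor $p(u)\in W$. So each $u$ is a leaf. Every edge of $T$ lies on the path of a free pair, and is therefore free.

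For $u\in U$, let $I_u:=[u\,p(u)]$ and $C_u:=I_u\cap W$. The set $C_u$ induces a subtree of $T$. Since $p(u)$ lies on the path from $u$ to any $v\in W$, we have $I_u\subseteq[uv]$, with equality for $v\in C_u$. In particular, $I_u\cap(U+r)=\{u\}$, and every vertex of $C_u$ is an anchor of $u$. For $X\subseteq W$, define
\[g(X):=|\{u\in U:C_u\subseteq X\}|-c(X).\]
We will use two properties of this function.
\begin{enumerate}
\item[(G1)] The sum of $g$ over the classes of a partition of $W$ equals $3$ minus the number of $u\in U$ for which $C_u$ meets more than one class.
\item[(G2)] If $\emptyset\ne X\subsetneq W$ and $W\setminus X$ is connected by free pairs, then $g(X)\ge1$.
\end{enumerate}
The first follows from $|U|=c(W)+3$. If the second failed, then at least $c(W\setminus X)+3$ vertices of $U$ would have an anchor in $W\setminus X$, giving a smaller witness.

The \emph{sides} of an edge $e$ of $T$ are the two components of $T-e$. Applying (G1) and (G2) to them gives our first claim.

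\begin{claim}\label{clm:one}
Every edge of $T$ lies in $C_u$ for at most one $u$. If there is such a $u$, then $g=1$ on both sides. Otherwise, $g=2$ on one side and $g=1$ on the other.
\end{claim}

For an edge $f$ of $T$, the set $[f]\cap W$ induces a subtree, and all its pairs are free. Call this set a \emph{triple} if it has more than two vertices.

\begin{claim}\label{clm:triple}
A triple has exactly three vertices. Its two edges lie in no other triple and in no $C_u$. Deleting them splits $T$ into three components, each with $g=1$.
\end{claim}
\begin{proof}
Let $K$ be a triple, or the union of two triples which share an edge. For $v\in K$, let $X_v$ be the component of $v$ after deleting the edges of $T[K]$. Since $K-v$ is connected by free pairs, so is $W\setminus X_v$. Hence $g(X_v)\ge1$ by (G2). Now (G1) shows that $|K|=3$, that every $g(X_v)$ equals $1$, and that no $C_u$ meets two of the components.
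\end{proof}

\begin{claim}\label{clm:cover}
Every edge of $T$ lies in a triple or in some $C_u$. The three pairs of a triple have the same span.
\end{claim}
\begin{proof}
Let $vy$ be an edge which lies in no $C_u$, where the side $X$ containing $v$ has $g(X)=2$. The set $U':=\{u:C_u\subseteq X\}+y$ has size $c(X)+3$. With respect to $(X,U')$, each $u\in U'-y$ has the anchor $p(u)$, and $y$ has the anchor $v$. Since $(X,U')$ is not a witness, some edge $f$ of $T[X]$ is no longer free. That is, $y\in[f]$. So $[f]\cap W$ is a triple containing $vy$.

Now consider a triple with edges $xv$ and $vy$. By Claim~\ref{clm:triple}, the argument above applies to $vy$, and the edge $f$ must be $xv$. Thus $y\in[xv]$, and by symmetry $x\in[vy]$. Also $v\in[xy]$, since $v$ lies on the $x$-$y$ path. So the three spans coincide.
\end{proof}

\begin{claim}\label{clm:path}
If $u\ne r$, then $T[C_u]$ is a path.
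\end{claim}
\begin{proof}
Suppose that it has three leaves $v_1,v_2,v_3$. Let $X_i$ be the side containing $v_i$ of the edge of $T[C_u]$ at $v_i$. These sets are disjoint, their union $X$ is a proper subset of $W$, and $g(X_i)=1$ by Claim~\ref{clm:one}. Let $U'$ consist of those $u'\in U$ for which $C_{u'}$ lies within some $X_i$. Then $|U'|=c(X)+3$ and $u\notin U'$. The spans $[v_iv_j]$ are contained in $I_u$, so they avoid $U'+r$. Hence $(X,U')$ is a smaller witness, a contradiction.
\end{proof}

Construct $F$ from $T$ by completing every triple to a triangle, and by adding each $u\in U$ as a hub adjacent to all of $C_u$. The triples and the subtrees $T[C_u]$ partition the edges of $T$, so $F$ is a fan tree. Label every node by itself.

A rim edge $e$ is free and lies in no triple, so $[e]\cap(W\cup U)=e$. Together with Claims~\ref{clm:cover} and~\ref{clm:path}, this shows that every block gives a port at each of its non-hub nodes. The span of such a port meets $W\cup U$ exactly in the block. Hence the ports at each node are compatible.

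Finally, fix $v\in W$, and let $t$ be the number of $u\in U$ with $v\in C_u$. Delete from $T$ the rim edges at $v$ and both edges of each triple containing $v$. Besides $\{v\}$, this leaves one component for each non-hub neighbor of $v$ in $F$. By Claims~\ref{clm:one} and~\ref{clm:triple}, each of them has $g=1$, and every $C_u$ which avoids $v$ lies within one of them. Therefore
\[3=|U|-c(W)=t+(\deg_F(v)-t)-c(v).\]
So $\deg_F(v)=b(v)+1$, and $F$ is overloaded.
\end{proof}

\section{Characterization of submodularity}\label{sec:main}
We can now state and prove the main result.

\begin{theorem}\label{thm:main}
Suppose that $b(v)\ge2$ for every player and that the source has no bound. The degree-bounded spanning tree game on $G$ is submodular if and only if:
\begin{enumerate}
\item[(i)] The spanning tree game on $G$ is submodular.
\item[(ii)] There is no overloaded fan tree.
\end{enumerate}
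This can be decided in polynomial time, with the bounds given as part of the input. If the game is submodular, an optimal bounded tree for any coalition can also be computed in polynomial time.
\end{theorem}
\begin{proof}
The characterization follows from Corollary~\ref{cor:equal} and Lemmas~\ref{lem:support}, \ref{lem:witness}, \ref{lem:sound} and~\ref{lem:complete}. The last statement follows from Lemmas~\ref{lem:witness} and~\ref{lem:support}(b). Condition (i) is tested by Theorem~\ref{thm:KS}. Assuming that it holds, we show how to test Condition (ii).

A port $P$ at $v$ sends a \emph{request} to each of its non-hub elements $x$. If $P=\{x,y\}$ is a triangle port, the request asks for an overload at $x$ containing the triangle port $\{v,y\}$, and it \emph{names} $v$ and $y$. If $P$ has hub $z$, the request asks for an overload at $x$ containing a fan port with hub $z$ and with $v$ as another element, and it \emph{names} $v$. There are $O(n^3)$ different requests.

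Initially, no request is marked. We mark a request if it is answered by an overload whose own requests are all marked, except possibly those sent to the named vertices. We repeat this for as long as possible. We claim that an overloaded fan tree exists if and only if, at the end, some overload sends only marked requests.

Given an overloaded fan tree, root it at a non-hub node. Every other non-hub node receives a request from its predecessor on the shortest hub-free path from the root. By induction, starting with the farthest nodes, all these requests get marked. So the overload at the root is as desired.

Conversely, start with a node carrying such an overload. Create a block for each of its ports, with a new node for each element. Give each new non-hub node the overload which caused its request to be marked. The answering port describes the existing block, whose rim is extended by a new node for each unnamed non-hub element. The other ports start new blocks. Continue in the same way. Each step passes to requests which were marked earlier, so the process ends, and the result is an overloaded fan tree. This proves the claim.

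It remains to decide whether a suitable overload exists at a given vertex $v$. First consider overloads in which $r$ is not a hub. There are $O(n^3)$ possible ports, each with at most three elements. Discard those which send an unmarked request to an unnamed vertex. Represent each remaining port $P$ by the star in the incidence graph which joins its span to its elements, with weight $|P|$. Two ports are compatible exactly when their stars are independent. By Lemma~\ref{lem:rigid}(a) and Theorem~\ref{thm:pack}, we can find a compatible family of maximum weight and compare this weight with $b(v)$. If a request must be answered, we try each answering port in turn, and optimize over the ports compatible with it.

Now consider overloads in which $r$ is a hub. It is the hub of exactly one port, and the other ports must be disjoint from $[vr]$. Keep only such ports in the list above. For every $y\in[vr]\setminus\{v,r\}$ with $r\notin[vy]$, add the star joining $[vy]$ to $y$ with weight one, provided that $y$ is named or that the request it would receive is marked. Note that $[vy]\subseteq[vr]$, and that no listed port has $r$ in its span. Hence a family of stars is pairwise independent exactly when $r$ and the chosen vertices $y$ form a fan port which, together with the chosen ports, gives a compatible family. We apply Theorem~\ref{thm:pack} again and add one for $r$. As before, we force the answering port or the named rim vertex when necessary.
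\end{proof}

In the traveling salesman game with distances $d$, a coalition $S$ pays for a shortest tour through $S+r$. A single player $v$ pays $d(r,v)+d(v,r)$.

\begin{corollary}
Submodularity of a traveling salesman game with symmetric distances can be decided in polynomial time.
\end{corollary}
\begin{proof}
A pair saves $t(uv):=d(r,u)+d(r,v)-d(u,v)$. If this is negative for some pair, the game is not submodular. Otherwise, the savings of $S$ equal the largest $t$-weight of a union of disjoint paths in $S$. This is $\sigma_b(S)$ for $b\equiv2$, $w(rv)=C$ and $w(uv)=C-t(uv)$, where $C$ is any constant.
\end{proof}

The source cannot be given an arbitrary bound in Theorem~\ref{thm:main} unless $\mathrm P=\mathrm{NP}$. Take a graph $H$ on $N$, and give weight $1$ to its edges and to the edges at $r$, and weight $2$ to all others. Bound only the degree of $r$, by $k\ge1$. If $H$ has no stable set of size $k+1$, every coalition $S$ pays $|S|$. Otherwise, such a stable set pays $k+2$, which violates submodularity. So this variant is coNP-hard when $k$ is part of the input.

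\section{Directed networks}\label{sec:directed}
We now allow $w(u,v)\ne w(v,u)$. In the \emph{$\Delta$-bounded arborescence game}, a coalition $S$ pays for a cheapest arborescence on $S+r$, rooted at $r$, in which every player has at most $\Delta-1$ children.

\begin{theorem}\label{thm:hard}
For every fixed integer $\Delta\ge2$, deciding whether a $\Delta$-bounded arborescence game is submodular is $\Pi_2^p$-complete. The same holds for asymmetric traveling salesman games. Both statements hold even if all costs lie in $\{4,\dots,8\}$, and hence satisfy the triangle inequality.
\end{theorem}

We reduce from the $\Pi_2^p$-complete problem of deciding a formula $\Phi=\forall x_1\dots x_k\,\exists x_{k+1}\dots x_m\,\varphi$ with $\varphi$ in 3-CNF \cite{Stockmeyer,Wrathall}. By repeatedly replacing a clause $C$ with $C\vee y$ and $C\vee\neg y$ for a new existential variable $y$, we may assume that every clause has exactly four literals, on distinct variables.

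The literals $x_j$ and $\neg x_j$ have \emph{level} $j$. Two more symbols $\bot$ and $\top$ have levels $0$ and $m+1$. Write $\lambda\preceq\mu$ if $\lambda=\mu$ or $\lambda$ has smaller level than $\mu$. The players come in \emph{groups}, and each player $v$ has two symbols $\lin(v)$ and $\lout(v)$. Every literal of a universal variable is a player, forms its own group, and has both symbols equal to itself. A clause with literals $\ell_1,\dots,\ell_4$, in increasing order of level, gives a group of six players:
\[\begin{array}{c|cccccc}
 &p_1&p_2&p_3&q_1&q_2&q_3\\\hline
\lin&\top&\ell_4&\ell_1&\top&\ell_2&\ell_3\\
\lout&\ell_2&\ell_3&\bot&\ell_4&\ell_1&\bot
\end{array}\]
Within this group, all arcs are \emph{allowed} except
\[(p_2,p_1),\quad(p_3,p_2),\quad(q_2,q_1),\quad(q_3,q_2),\quad(p_1,q_3),\quad(q_2,p_2).\]
An arc $(u,v)$ between different groups is allowed if $\lout(u)\preceq\lin(v)$, or if it is $(x_j,\neg x_j)$ for some $j\le k$. Every pair of players has an allowed arc in at least one direction. For different groups, this is because the level of $\lout(v)$ is at most that of $\lin(v)$, and is smaller for clause players.

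Let $N_0$ be the set of all these players. The \emph{clusters} are $N_0$ and, for each clause, its group and the sets $\{p_1,p_3\}$, $\{p_1,p_2,p_3\}$, $\{q_1,q_3\}$, $\{q_1,q_2,q_3\}$. They form a laminar family. An ordering of $S\subseteq N_0$ is \emph{valid} if it follows allowed arcs and keeps the members of each cluster consecutive. Its \emph{type} is $(\lin(u),\lout(v))$, where $u$ is first and $v$ is last. It is \emph{slack} if $\lin(u)$ has larger level than $\lout(v)$.

\begin{lemma}\label{lem:gadget}
The valid orderings of a clause group have exactly the types $(\ell_1,\ell_4)$, $(\ell_2,\ell_3)$ and $(\ell_i,\ell_i)$ for $i=1,\dots,4$. Every nonempty proper subset of the group has a valid slack ordering.
\end{lemma}
\begin{proof}
The valid orderings of the two halves are $P=p_3p_1p_2$, $P'=p_2p_3p_1$ and $Q=q_3q_1q_2$, $Q'=q_2q_3q_1$. Among the eight concatenations, only $P'Q$ and $QP'$ are invalid. The orderings $PQ$, $Q'P'$, $QP$, $P'Q'$ have the types $(\ell_i,\ell_i)$ for $i=1,\dots,4$ respectively. The orderings $PQ'$ and $Q'P$ have the other two types.

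Given a proper subset, order its $p$-players by increasing index, unless all three are present, in which case use $P'$. Call the result $\alpha$. Define $\beta$ in the same way for the $q$-players, using $Q$ if all three are present. Each is valid and slack when nonempty, so assume that both are nonempty.

If $\alpha=p_3$ or $\beta=q_1$, then $\beta\alpha$ is valid and slack. Otherwise $\alpha\beta$ is slack, and it is valid unless $\alpha$ ends with $p_1$ and $\beta$ starts with $q_3$. In that case $\alpha=p_1$ or $\beta=q_3$, because the subset is proper. Then $\beta\alpha$ is valid and has the slack type $(\ell_3,\ell_2)$.
\end{proof}

\begin{lemma}\label{lem:formula}
The formula $\Phi$ is true if and only if every subset of $N_0$ has a valid ordering.
\end{lemma}
\begin{proof}
Suppose that every subset has a valid ordering, and fix values of the universal variables. Take a valid ordering of all clause players together with the true universal literals. Each group is consecutive. By Lemma~\ref{lem:gadget}, listing the types of the groups in order gives a $\preceq$-chain of literals. A chain contains no complementary pair. This one contains the true universal literals and a literal of every clause, so it extends to a satisfying assignment.

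Conversely, let $\Phi$ be true and $S\subseteq N_0$. For $j\le k$, make $x_j$ true exactly when the player $x_j$ is in $S$, and extend this to a satisfying assignment. Put aside the player $\neg x_j$ whenever $x_j\in S$. Split the rest of $S$ into pieces according to the groups.

A piece which is a whole group has a valid ordering of type $(\ell,\ell)$ for a true literal $\ell$. Let its \emph{key} be the level of $\ell$. Any other piece has a valid slack ordering of some type $(\lambda,\mu)$. Let its key be the level of $\mu$ plus $\frac12$. Concatenate these orderings by nondecreasing key, placing the player $x_j$, if present, last among the pieces with key $j$.

If $u$ ends one piece and $v$ starts the next, then the level of $\lout(u)$ is at most that of $\lin(v)$. In case of equality, both are the true literal of that level. So $(u,v)$ is allowed. Finally, insert each player $\neg x_j$ that was put aside directly after $x_j$. The next piece, if any, has key greater than $j$, so the ordering remains valid.
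\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Submodularity says that for all feasible solutions of two coalitions $A$ and $B$, there are feasible solutions of $A\cup B$ and $A\cap B$ of no greater total cost. So the problems lie in $\Pi_2^p$.

For hardness, add $\Delta-2$ private \emph{followers} $v'$ for every $v\in N_0$, and declare each pair $\{v,v'\}$ a cluster. The only allowed arc at $v'$ is $(v,v')$. Let $\kappa(uv)\le4$ be the number of clusters containing both $u$ and $v$. An allowed arc $(u,v)$ costs $8-\kappa(uv)$. All other arcs, including those at $r$, cost $8$.

A pair $uv$ saves exactly $\kappa(uv)$. The $\kappa$-weight of a forest on $S$ is at most
\[M(S):=\sum_{\text{clusters }C}\max\{0,|C\cap S|-1\},\]
with equality if and only if every cluster meeting $S$ induces a subtree. Such a forest exists: take a path on $S\cap N_0$ which keeps the laminar clusters consecutive, and add the edges $vv'$ within $S$. As in \eqref{eq:save}, the savings of the game are at most $M$. Moreover, $M$ is supermodular. By Lemma~\ref{lem:forest}, the game is therefore submodular if and only if every coalition $S$ saves $M(S)$.

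If $S\cap N_0$ has a valid ordering, then $S$ saves $M(S)$. Indeed, use the ordering as a path from $r$, and attach each follower $v'\in S$ to $v$ if $v\in S$ and to $r$ otherwise. Conversely, let $S$ consist of a nonempty set $S_0\subseteq N_0$ and all its followers, and suppose that an arborescence saves $M(S)$. Then every cluster meeting $S$ induces a subtree of allowed arcs. So every $v\in S_0$ has its $\Delta-2$ followers as children, and at most one other child. Since $N_0$ is a cluster, the arborescence induces a directed path on $S_0$, which is a valid ordering. By Lemma~\ref{lem:formula}, the game is submodular if and only if $\Phi$ is true.

For $\Delta=2$, an optimal arborescence can be chosen to be a single path, because no arc costs more than an arc leaving $r$. Setting $d(r,v)=d(v,r)=4$ and keeping all other costs thus gives a traveling salesman game with the same coalition costs.
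\end{proof}

\end{document}
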